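# Distance to Weak Resilience of Linear Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A networked system is weakly resilient if no choice of locally stabilizing controllers destabilizes it. Cascades have this property. We ask whether a network that tolerates all controller changes up to a large but finite size must be close to a cascade. We consider linear networks of $N$ subsystems with stabilizing nominal controllers, and measure sizes and distances at the ports of the local Youla parameters. If the network tolerates all time-varying changes of size less than $\rho$, then it is within $\mathcal H_\infty$ distance $1/\rho$ of a cascade. More generally, a compensator of effort at most $(1-t)/\rho$ raises the tolerated size to at least $\rho/t$. These bounds do not depend on $N$ and are sharp for every $N\ge2$. Tolerance of time-invariant changes alone gives no such bound. If the closed-loop poles also remain in the disc with diameter $(-\beta,-\alpha)$, we obtain a Hölder bound whose constant depends on $N$ and on the gain of the network. Its optimal exponent is $\frac4\pi\arctan\sqrt{\alpha/\beta}$ for every $N\ge2$.

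## I. Introduction

Power grids, process plants and other large infrastructures are run by many local controllers. These controllers are retuned, misconfigured and sometimes attacked without regard to the rest of the network. It is therefore important to know what it takes to keep the whole system stable under such incidents.

In [1], Sadamoto et al. called a network *weakly resilient* if it is stable for all controllers that stabilize their own isolated subsystems. For two controllable and observable subsystems with scalar ports, they showed that only cascades have this property. They also gave a compensator that turns a network into a cascade, building on the decoupling compensator of [2]. Later work on retrofit control [3], [4] secures the network by restricting the admissible local controllers.

On the other hand, robust control deals with perturbations of bounded size. The largest tolerable size is given by the structured singular value for time-invariant perturbations [5], and by an optimally scaled $\mathcal H_\infty$ norm for time-varying ones [6]–[8]. However, to our knowledge, no quantitative link between this finite margin and weak resilience has been given. Is a nearly resilient network nearly a cascade? How much must a compensator alter the network to raise its margin, or to make it infinite?

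The obvious constructions do not answer this. Full decoupling costs the norm of the whole interaction, which the margin does not control. Cutting the backward links is a triangular truncation, which can amplify a norm by a factor of order $\log N$ [9]. The closest results we know concern constant matrices. In [10], this logarithm is removed for Hermitian matrices by reordering. Arveson's formula [11] gives the distance to the triangular matrices for a fixed ordering, but applying it frequency by frequency need not produce a stable transfer matrix.

This paper answers both questions. First, for time-varying incidents, we determine the exact worst-case trade-off between compensator effort and margin. It does not depend on the number, order or port dimensions of the subsystems, and it is achieved by multiplying each link by a constant in $[0,1]$. Second, for time-invariant incidents, we show that no bound follows from stability alone, and we find the optimal Hölder exponent when the poles are confined to a disc. The proofs use the classical techniques of positive definite multipliers [12] and analytic interpolation of operators [13].

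Section II defines the margin and states the two theorems. Section III constructs the compensator. Section IV compares it with decoupling and truncation in an example, and Section V concludes. The theorems are proved in the Appendix.

**Notation:** We write ${\rm dg}(X_i)$ for a block-diagonal matrix and $\mathcal{RH}_\infty$ for the stable proper real-rational matrices. The norm $\|X\|$ is the spectral norm of a constant matrix, the $\mathcal H_\infty$ norm of a transfer matrix, or the induced $\mathcal L_2$ norm of an operator. A *scaling* is $D={\rm dg}(d_iI)$ with constants $d_i>0$. For $X=[X_{ij}]$ with $N\times N$ blocks, which need not be square, $DXD^{-1}$ means $[d_iX_{ij}/d_j]$, and
$$
\gamma(X):=\inf_D\|DXD^{-1}\|.
$$
We use the convention $1/\infty=0$.

## II. Nearly Resilient Networked Systems

### A. Definition of the Resilience Radius

Let $N\ge2$. The network $\Sigma$ consists of the subsystems
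$$
\Sigma_i:\quad
\dot x_i=A_ix_i+B_iu_i+\sum_{j\ne i}A_{ij}x_j,\qquad
y_i=C_ix_i+\sum_{j\ne i}C_{ij}x_j, \tag{1}
$$
whose signals may have any dimension. We abbreviate (1) as $\dot x=Ax+Bu$, $y=Cx$. A controller is *locally stabilizing* if it stabilizes $\Sigma_i$ with the two sums removed. Throughout, we assume that some locally stabilizing, finite-dimensional, linear time-invariant controllers stabilize $\Sigma$. We fix them and call them *nominal*.

Choose $F_i,H_i$ such that $A_i+B_iF_i$ and $A_i-H_iC_i$ are Hurwitz, and consider
$$
\kappa_i:\quad
\begin{aligned}
\dot\xi_i&=A_i\xi_i+B_iu_i+H_ie_i, & e_i&=y_i-C_i\xi_i,\\
u_i&=F_i\xi_i+Q_i^0e_i+w_i, & w_i&=Q_ie_i.
\end{aligned} \tag{2}
$$
By the Youla parametrization [14], we can choose $Q_i^0\in\mathcal{RH}_\infty$ so that $Q_i=0$ gives the nominal controller. As $Q_i$ ranges over $\mathcal{RH}_\infty$, (2) then gives the transfer matrices of all locally stabilizing finite-dimensional linear time-invariant controllers.

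An *incident* is $Q={\rm dg}(Q_i)$, where each $Q_i$ is a bounded causal linear operator on $\mathcal L_2[0,\infty)$, possibly time-varying. Its *size* is $\max_i\|Q_i\|$. We call it *time-invariant* if $Q\in\mathcal{RH}_\infty$. No incident destabilizes an isolated local loop, because $e_i$ does not depend on $w_i$ in that loop.

Let $M\in\mathcal{RH}_\infty$ be the transfer matrix from $w$ to $e$ in the nominal closed loop. We call it the *interaction matrix*. It is strictly proper, and the network under an incident is the feedback connection of $M$ and $Q$.

If the network and its subsystems are stable and $F_i,H_i,Q_i^0$ are zero, then
$$
M(s)=C(sI-A)^{-1}B-{\rm dg}\big(C_i(sI-A_i)^{-1}B_i\big).
$$
Every strictly proper $M\in\mathcal{RH}_\infty$ with scalar blocks and zero diagonal arises in this way: take $A_{ij}=0$ and realize the $j$-th column by $(A_j,B_j,(C_{ij})_{i\neq j})$. We therefore specify examples by giving $M$.

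**Definition 1.** Let $X\in\mathcal{RH}_\infty$ be partitioned like $M$.

1. The *resilience radius* $\rho(X)$ is the supremum of all $R$ such that $I-XQ$ has a bounded causal inverse for every incident of size at most $R$.
2. $X$ is *weakly resilient* if $(I-XQ)^{-1}\in\mathcal{RH}_\infty$ for every time-invariant incident.
3. $X$ is a *cascade* if it is strictly block triangular after a renumbering of the subsystems.

For $X=M$, item 2 is the definition of [1]. A cascade satisfies $(XQ)^N=0$, so it is weakly resilient and has infinite radius.

We use the known exactness of the scaled small-gain test for causal, linear, time-varying, block-diagonal perturbations [6]–[8]:
$$
1/\rho(X)=\gamma(X)\qquad\text{for all }X\in\mathcal{RH}_\infty. \tag{3}
$$

### B. Distance to a Cascade under Time-Varying Incidents

The first theorem bounds the change of $M$ needed to reach any prescribed radius.

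**Theorem 1.** Let $\rho=\rho(M)$.

(i) For every $t\in[0,1)$, there are constants $k_{ij}\in[0,1]$ such that $\Psi=[k_{ij}M_{ij}]$ satisfies
$$
\|\Psi\|\le\frac{1-t}{\rho},\qquad \frac1{\rho(M-\Psi)}\le\frac t\rho. \tag{4}
$$
For $t=0$, they can be chosen so that $M-\Psi$ is a cascade.

(ii) For every $N\ge2$ and $\rho\in(0,\infty)$, there is a network of radius $\rho$ with scalar ports such that every $\Psi\in\mathcal{RH}_\infty$ satisfies
$$
\|\Psi\|+\frac1{\rho(M-\Psi)}\ge\frac1\rho .
$$
For this network, $M-\Psi$ is not weakly resilient if $\|\Psi\|<1/\rho$.

*Proof:* See the Appendix.

The constants are explicit. Take any scaling $D$, and put
$$
k_{ij}=1-\frac{p_{ij}-1}{p_{ij}^{1/t}-1},\qquad p_{ij}=\Big(\frac{d_i}{d_j}\Big)^2. \tag{5}
$$
The limiting values are $k_{ij}=1-t$ when $p_{ij}=1$, and $k_{ij}=\min(1,p_{ij})$ when $t=0$. The proof shows that (4) then holds with $\|DMD^{-1}\|$ in place of $1/\rho$.

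The point of Theorem 1 is that $\Psi$ is small in the *unscaled* norm, although the hypothesis controls $M$ only after a scaling that may be arbitrarily ill-conditioned. The choice $\Psi=(1-t)M$ also satisfies the second inequality in (4), but $\|M\|$ can exceed $1/\rho$ by any factor.

### C. Distance to a Cascade under Time-Invariant Incidents

The incidents in [1] are time-invariant. For these, the direct analogue of Theorem 1 fails, because the dominant direction of interaction can change with frequency.

**Proposition 1.** For every $R>0$, there is a network of two subsystems with $\|M\|=1$ that is stable under all time-invariant incidents of size at most $R$, and for which $M-\Psi$ is weakly resilient only if $\|\Psi\|\ge1$.

*Proof:* We first recall an argument from [1]. Let $X$ be weakly resilient with scalar blocks, and let only $Q_1,Q_2$ be nonzero. At a frequency $\omega>0$, they can take any complex values $q_1,q_2$. Hence the polynomial
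$$
\det(I-XQ)=1-X_{11}q_1-X_{22}q_2+(X_{11}X_{22}-X_{12}X_{21})q_1q_2
$$
has no zeros and is constant. It follows that $X_{12}X_{21}$ vanishes at all frequencies, so one of the two factors is identically zero. Thus, for any $N$ and scalar ports,
$$
M-\Psi\text{ weakly resilient}\ \Longrightarrow\ \|\Psi\|\ge\min(\|M_{12}\|,\|M_{21}\|). \tag{6}
$$

Now take $M_{11}=M_{22}=0$, $M_{12}=1/(s+1)$ and $M_{21}=2ks/(s+k)^2$ with $k>2R^2$. Both links have norm one, while $\|M_{12}M_{21}\|\le2/k<R^{-2}$. The claim follows from the small-gain theorem and (6). ∎

This example relies on widely separated time scales. To limit their ratio, let $0<\alpha<\beta$, and let $\Omega$ be the open disc that has $(-\beta,-\alpha)$ as a diameter. For a proper real-rational $X$ with all poles in $\Omega$, put $\|X\|_\Omega:=\sup_{s\notin\Omega}\|X(s)\|$.

**Definition 2.** The network *tolerates size $R$ in $\Omega$* if all poles of $M$ lie in $\Omega$, and so do all poles of $(I-MQ)^{-1}$ for every time-invariant incident with poles in $\Omega$ and $\|Q\|_\Omega\le R$.

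This holds, in particular, if these incidents keep all closed-loop eigenvalues in $\Omega$.

**Theorem 2.** Let
$$
\theta=\frac4\pi\arctan\sqrt{\frac\alpha\beta}.
$$

(i) Suppose that the network tolerates size $R>0$ in $\Omega$ and that $\|M\|_\Omega\le L$. Then there is a cascade $M-\Psi$, with $\Psi$ as in Theorem 1, such that
$$
\|\Psi\|\le\frac1{\rho(M)}\le L^{1-\theta}\Big(\frac{\sqrt{3N}}{R}\Big)^{\theta}. \tag{7}
$$

(ii) The exponent is optimal for every $N\ge2$. Precisely, given $\theta'>\theta$ and $c>0$, there are $R>1$ and a network with scalar ports and $\|M\|_\Omega\le1$ that tolerates size $R$ in $\Omega$, such that $M-\Psi$ is not weakly resilient for any $\Psi\in\mathcal{RH}_\infty$ with $\|\Psi\|\le cR^{-\theta'}$.

*Proof:* See the Appendix.

The second inequality in (7) also converts a time-invariant margin into a time-varying one. By (ii), the exponent is optimal for this purpose as well.

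## III. Compensator Design with Guaranteed Effort

We now realize $\Psi$ by a compensator. As in [1], it acts through two additional signals:
$$
\dot x=Ax+B(u+v),\qquad y=Cx+r.
$$
Any finite-dimensional linear time-invariant compensator $\Phi$ that keeps the nominal loop stable produces a new interaction matrix $M_\Phi$. We define its *effort* as $\|M-M_\Phi\|$. The lower bounds of Section II thus apply to all such compensators.

Let $\hat A,\hat C,F,H,Q^0$ be the block-diagonal matrices formed from $A_i,C_i,F_i,H_i,Q_i^0$. For a strictly proper $\Psi\in\mathcal{RH}_\infty$, consider
$$
\Phi:\quad
\begin{aligned}
\dot{\hat\xi}&=\hat A\hat\xi+Bu+H\hat e, & \hat e&=y-\hat C\hat\xi,\\
\hat w&=u-F\hat\xi-Q^0\hat e, & \eta&=\Psi\hat w,\\
\dot\phi&=\hat A\phi+Bv+H\eta, & v&=F\phi+Q^0\eta,\qquad r=-\hat C\phi-\eta .
\end{aligned} \tag{8}
$$
This is a construction of dual Youla type; see [15]. It is a stable system that reads only $u$ and $y$, and it needs no knowledge of the incident.

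**Proposition 2.** With (8), the nominal closed loop is internally stable and $M_\Phi=M-\Psi$.

*Proof:* Regard $w$ as an external input. The difference $\hat\xi-\xi$ evolves autonomously with the Hurwitz matrix $\hat A-H\hat C$. Hence $\hat w-w$ decays exponentially, and it vanishes for zero initial states. The signal $\hat w$ drives the stable system $\Psi$, which drives $\phi$ through the stable system $Q^0$ and the Hurwitz matrix $\hat A+BF$.

Put $\tilde\xi=\xi+\phi$, $\tilde u=u+v$ and $\tilde e=e+\eta$. Then
$$
\dot x=Ax+B\tilde u,\qquad
\dot{\tilde\xi}=\hat A\tilde\xi+B\tilde u+H\tilde e,
$$
$$
\tilde e=Cx-\hat C\tilde\xi,\qquad
\tilde u=F\tilde\xi+Q^0\tilde e+w .
$$
These are the equations of the uncompensated nominal loop. Thus all states decay when $w=0$. For zero initial states, we have $\tilde e=Mw$ and $\eta=\Psi w$, so $e=(M-\Psi)w$. ∎

Combining this with Theorems 1 and 2 gives the design result.

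**Corollary 1.** Let the network have radius $\rho$. For $0<t<1$, a compensator of effort at most $(1-t)/\rho$ raises the radius to at least $\rho/t$. A compensator of effort at most $1/\rho$ makes the network weakly resilient and stable under every incident. Under the assumptions of Theorem 2(i), the latter effort is at most the right-hand side of (7).

The effort also bounds the injected signals. For zero initial states,
$$
\|(v,r)\|_{\mathcal L_2}\le b\,\|\Psi\|\,\|w\|_{\mathcal L_2},
$$
where $b$ is the largest $\mathcal H_\infty$ norm of the local maps $\eta_i\mapsto(v_i,r_i)$. In particular, the compensator is silent while there is no incident, whatever disturbances act on the plant. It is, however, centralized and model-based, and the order of $\Psi$ may be up to $N$ times that of $M$.

**Remark 1.** An individual network can be much closer to a cascade than $1/\rho$. For reciprocal networks, meaning $M=M^{\sf T}$ with square diagonal blocks, the distance lies between $1/(\rho(1+\lceil\log_2N\rceil))$ and $1/\rho$.

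Indeed, $\|DMD^{-1}\|=\|D^{-1}MD\|$ by transposition, so the three-lines theorem gives $1/\rho=\|M\|$. Suppose that $M-\Psi$ is strictly upper block triangular. Repeated bisection of the index set writes $M$ as the block diagonal of $\Psi$ plus $\lceil\log_2N\rceil$ further terms. Each term is a direct sum of zero blocks and matrices $\left[\begin{smallmatrix}0&Z^{\sf T}\\ Z&0\end{smallmatrix}\right]$, with $Z$ a submatrix of $\Psi$. Each summand has norm at most $\|\Psi\|$.

**Remark 2.** Suppose that tolerance in $\Omega$ is certified by frequency-dependent scalings, that is, $\gamma(M(s))\le1/R$ at every boundary point of $\Omega$. Then the proof gives (7) without the factor $\sqrt{3N}$. This factor only accounts for the gap between the structured singular value and its scaling bound, which is unbounded in $N$ [16]. We do not claim that the factor is optimal.

## IV. Numerical Example

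### A. Network Model

Consider a string of first-order subsystems whose coupling is much stronger in one direction:
$$
\dot x_i=-x_i+u_i,\qquad y_i=x_i+\sum_{j\ne i}\frac{q^{\,j-i}}{i-j}\,x_j,\qquad q>1 .
$$
With $F_i,H_i,Q_i^0$ equal to zero, we have $M_{ii}=0$ and $M_{ij}=q^{j-i}/((i-j)(s+1))$. The scaling $d_i=q^i$ removes the powers of $q$. Hilbert's inequality then gives $\|DMD^{-1}\|\le\pi$, so $\rho\ge1/\pi$ for all $q$ and $N$.

### B. Comparison of Compensator Designs

Full decoupling, in the spirit of [2], takes $\Psi=M$. Its effort is at least $\|M_{1N}\|=q^{N-1}/(N-1)$.

Cutting the weak links $i>j$, in the spirit of [1], takes $\Psi$ to be the lower triangular part of $M$. Testing $\Psi(0)$ on the all-ones vector shows that its effort is at least
$$
\sum_{k=1}^{N-1}\Big(1-\frac kN\Big)\frac{q^{-k}}k\ \ge\ \ln\frac q{q-1}-\frac1{N(q-1)} .
$$

Formula (5) with $t=0$ gives $\Psi_{ij}=q^{-|i-j|}/((i-j)(s+1))$ for $i\neq j$, with effort at most $\pi$. For $q=1.001$ and $N=20000$, these bounds evaluate as follows.

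| Design | Effort | Resulting radius |
|---|---|---|
| Full decoupling | $>2.3\times10^4$ | $\infty$ |
| Cutting the weak links | $>6.8$ | $\infty$ |
| Formula (5), $t=0$ | $\le\pi$ | $\infty$ |
| Formula (5), $t=1/2$ | $\le\pi/2$ | $\ge2/\pi$ |

With $q=1+N^{-1/2}$, the first two efforts diverge as $N\to\infty$, while the last two bounds are unchanged. The design with $t=0$ cuts the same weak links as the second design. It also slightly attenuates the strong links, and this additional change is what keeps the norm bounded.

## V. Conclusion

We have shown that a linear network that tolerates time-varying local incidents of size less than $\rho$ is within distance $1/\rho$ of a cascade. We have also given a compensator that attains the sharp worst-case trade-off between effort and radius. For time-invariant incidents, stability alone gives no such bound, and confinement of the poles to a disc gives a Hölder bound with optimal exponent $\frac4\pi\arctan\sqrt{\alpha/\beta}$. It remains open whether the same efforts can be achieved by compensators of low order or with a prescribed communication graph.

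## Appendix

### Proof of Theorem 1

We need two lemmas. The first is classical [12], and we include its short proof.

**Lemma 1.** Let $0<a<b$ and $h\in\mathbb R^N$, and let $f(x)=\sinh(ax)/\sinh(bx)$ with $f(0)=a/b$. Then every block matrix $Y$, constant or in $\mathcal{RH}_\infty$, satisfies
$$
\big\|[f(h_i-h_j)Y_{ij}]\big\|\le\frac ab\,\|Y\| .
$$

*Proof:* It suffices to treat constant complex $Y$. Let $\chi(x)=\mathbb E\exp(\mathrm j\tau x)$ be the characteristic function of a real random variable $\tau$. Then
$$
[\chi(h_i-h_j)Y_{ij}]=\mathbb E\big[{\rm dg}(\exp(\mathrm j\tau h_i)I)\;Y\;{\rm dg}(\exp(-\mathrm j\tau h_i)I)\big],
$$
which has norm at most $\|Y\|$. Euler's product for $\sinh$ gives
$$
f(x)=\frac ab\prod_{n\ge1}\left(\frac{a^2}{b^2}+\frac{1-a^2/b^2}{1+b^2x^2/(n\pi)^2}\right).
$$
Each factor is the characteristic function of a mixture of a point mass and a Laplace distribution. Apply the factors successively and pass to the limit. ∎

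**Lemma 2.** If $X_n\to X$ in norm, either as constant matrices or in $\mathcal{RH}_\infty$, then $\gamma(X)\le\liminf\gamma(X_n)$.

*Proof:* Let $\ell$ be the lower limit. Along a subsequence, choose scalings with $\|D_nX_nD_n^{-1}\|\to\ell$ such that every ratio $d_{n,i}/d_{n,j}$ converges in $[0,\infty]$. Put $i$ and $j$ in the same class if this limit is finite and nonzero. The limits order the classes totally.

If the limit is $\infty$, then $X_{ij}=0$. Hence $X$ is block triangular with respect to the classes. On each class, the limiting ratios define a scaling under which the corresponding diagonal block of $X$ has norm at most $\ell$. Multiplying these scalings by widely separated constants makes the off-diagonal blocks arbitrarily small. Thus $\gamma(X)\le\ell$. ∎

**Part (i).** Fix a scaling $D$, and put $Y=DMD^{-1}$ and $h_i=\ln d_i$. First let $0<t<1$, and put $b=1/t$. We use the identity
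$$
1=\exp(x)\,\frac{\sinh((b-1)x)}{\sinh(bx)}+\exp(-(b-1)x)\,\frac{\sinh x}{\sinh(bx)} . \tag{9}
$$
Both terms are positive, and the second equals $(\exp(2x)-1)/(\exp(2bx)-1)$. At $x=x_{ij}:=h_i-h_j$, the two terms are therefore the numbers $k_{ij}$ and $1-k_{ij}$ of (5). In particular, $k_{ij}\in[0,1]$.

Since $Y_{ij}=\exp(x_{ij})M_{ij}$, we obtain
$$
\Psi_{ij}=\frac{\sinh((b-1)x_{ij})}{\sinh(bx_{ij})}\,Y_{ij},\qquad
\big(D^b(M-\Psi)D^{-b}\big)_{ij}=\frac{\sinh x_{ij}}{\sinh(bx_{ij})}\,Y_{ij}.
$$
Lemma 1 now gives
$$
\|\Psi\|\le(1-t)\|Y\|,\qquad \gamma(M-\Psi)\le t\|Y\| . \tag{10}
$$

As $t\to0$, we have $k_{ij}\to\min(1,p_{ij})$, and the limiting $\Psi$ satisfies $\|\Psi\|\le\|Y\|$. For this $\Psi$, the block $(M-\Psi)_{ij}$ vanishes whenever $d_i\ge d_j$. Numbering the subsystems by increasing $d_i$ shows that $M-\Psi$ is a cascade. Hence (10) also holds for $t=0$.

Finally, fix $t$ and choose scalings with $\|D_nMD_n^{-1}\|\to\gamma(M)$. Along a subsequence, the corresponding constants $k_{ij}$ converge in $[0,1]$, and the ordering of the $d_{n,i}$ is fixed. By (10), Lemma 2 and (3), the limiting $\Psi$ satisfies (4). For $t=0$, the matrix $M-\Psi$ is a limit of cascades with a common ordering, so it is a cascade.

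**Part (ii).** Let $M(s)=\Pi/(\rho(s+1))$, where $\Pi$ is the permutation matrix of an $N$-cycle. Let $X=M-\Psi$. Every singular value of $X(0)$ is at least $1/\rho-\|\Psi\|$, and hence so is the modulus of every eigenvalue. Scalings preserve eigenvalues, so
$$
\gamma(X)\ge1/\rho-\|\Psi\| .
$$
By (3), this is the asserted inequality. Taking $\Psi=0$ and using $\|M\|=1/\rho$ shows that $\rho(M)=\rho$.

If $\|\Psi\|<1/\rho$, then $X(\mathrm j\omega)$ has a nonzero eigenvalue $\mu$ for some small $\omega>0$. Choose a scalar $q\in\mathcal{RH}_\infty$ with $q(\mathrm j\omega)=1/\mu$. For $Q=qI$, the matrix $I-XQ$ is singular at $\mathrm j\omega$. Thus $X$ is not weakly resilient. ∎

### Proof of Theorem 2

Put
$$
\sigma=\sqrt{\alpha\beta},\qquad
\nu=\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha},\qquad
\lambda=\nu\,\frac{\sigma-s}{\sigma+s}.
$$
This real Möbius map sends $-\alpha,-\beta,-\sigma,\infty$ to $1,-1,\infty,-\nu$. It maps the complement of $\Omega$ onto $|\lambda|\le1$, and the closed right half-plane onto $|\lambda|\le\nu$, both sets being taken to include $\infty$. Note that $(1-\nu)/(1+\nu)=\sqrt{\alpha/\beta}$.

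Write $X(\lambda)=M(s)$. Then $X$ is real-rational and has no poles in $|\lambda|\le1$.

The following lemma passes from stability to pointwise scalings. It is a standard Gaussian rounding argument; compare [17].

**Lemma 3.** Let $Z$ be a constant complex block matrix with $\gamma(Z)>\varepsilon>0$. Then some $w\ne0$ satisfies $\|(Zw)_i\|\ge\varepsilon\|w_i\|/\sqrt{3N}$ for all $i$.

*Proof:* Let $T_i$ be the Hermitian matrix of the form $\|(Zw)_i\|^2-\varepsilon^2\|w_i\|^2$. No convex combination of the $T_i$ is negative definite. Otherwise, its weights could be taken positive, and their square roots would give a scaling with $\|DZD^{-1}\|<\varepsilon$. By the minimax theorem, there is $W\succeq0$ of trace one with ${\rm tr}(T_iW)\ge0$ for all $i$.

Let $w$ be circular complex Gaussian with covariance $W$. Fix $i$, and put $\delta=1/(3N)$ and $b=\varepsilon^2\mathbb E\|w_i\|^2$. Diagonalization gives
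$$
\|(Zw)_i\|^2-\delta\varepsilon^2\|w_i\|^2=U-V,
$$
where $U$ and $V$ are independent, and each is a nonnegative combination of independent exponential variables of mean one.

For positive semidefinite $S,S'$, the negative part of $S-S'$ has trace at most ${\rm tr}\,S'$. Hence $\mathbb EV\le\delta b$. Also $\mathbb EU-\mathbb EV\ge(1-\delta)b$, so $\mathbb EV\le\delta\,\mathbb EU$.

If $\mathbb EV=0$, then $U\ge V$ almost surely. Otherwise, for $v>0$,
$$
\mathbb P(U<v)\le \mathrm e\,\mathbb E\exp(-U/v)\le\frac{\mathrm e}{1+\mathbb EU/v}\le\frac{\mathrm e\,v}{\mathbb EU}.
$$
By independence, $\mathbb P(U<V)\le\mathrm e\delta<1/N$. A union bound over $i$ completes the proof, since $w\ne0$ almost surely. ∎

The next lemma merges pointwise scalings into a single constant scaling.

**Lemma 4.** Let $X$ be real-rational with no poles in $|\lambda|\le1$. Suppose that $\|X(\zeta)\|\le L$ and $\gamma(X(\zeta))\le\varepsilon$ for all $|\zeta|=1$. Then
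$$
\inf_D\max_{|\lambda|\le\nu}\|DX(\lambda)D^{-1}\|\le L^{1-\theta}\varepsilon^\theta .
$$

*Proof:* If $\varepsilon\ge L$, take $D=I$. Otherwise, normalize $L=1$ and fix $\varepsilon'\in(\varepsilon,1)$. For $h\in\mathbb C^N$, write $X^h=[\exp(h_i-h_j)X_{ij}]$. Its norm depends only on ${\rm Re}\,h$. All integrals below are over the unit circle, with normalized arc length.

By continuity and compactness, there is a piecewise constant function $h(\zeta)\in\mathbb R^N$ with $\|X^{h(\zeta)}(\zeta)\|\le\varepsilon'$ on the circle. Since $X$ has real coefficients, we may take $h(\bar\zeta)=h(\zeta)$. The three-lines theorem, applied to $z\mapsto X^{zh(\zeta)}(\zeta)$, gives
$$
\|X^{ah(\zeta)}(\zeta)\|\le(\varepsilon')^{a},\qquad 0\le a\le1. \tag{11}
$$

Define
$$
m(\zeta)=\frac{1-\nu^2}{1+\nu^2+2\nu|{\rm Re}\,\zeta|},\qquad h^*=\int m\,h .
$$
The total mass of $m$ is
$$
\int m=\frac2\pi\int_0^{\pi/2}\frac{(1-\nu^2)\,d\varphi}{1+\nu^2+2\nu\cos\varphi}
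=\frac4\pi\arctan\frac{1-\nu}{1+\nu}=\theta .
$$
We show that the constant scaling $d_i=\exp(h_i^*)$ works at every point of $|\lambda|\le\nu$.

Fix such a point $\lambda$. Let $P(\zeta)=(1-|\lambda|^2)/|\zeta-\lambda|^2$ be its Poisson kernel, and let $K(\zeta)=(P(\zeta)+P(\bar\zeta))/2$. By convexity of $x\mapsto1/x$,
$$
K(\zeta)\ge\frac{1-|\lambda|^2}{1+|\lambda|^2-2\,{\rm Re}\,\lambda\;{\rm Re}\,\zeta}\ge m(\zeta).
$$
Hence $a=m/K$ takes values in $[0,1]$. Both $a$ and $h$ are invariant under conjugation, so
$$
\int P\,a=\int K\,a=\theta,\qquad \int P\,ah=\int K\,ah=h^* . \tag{12}
$$

Let $f$ be analytic in the open unit disc, with values in $\mathbb C^N$, such that ${\rm Re}\,f$ is the Poisson extension of $ah$. Then $G(z)=X^{f(z)}(z)$ is bounded and analytic. By (11), its boundary values have norm at most $(\varepsilon')^{a(\zeta)}$ almost everywhere.

Apply the Poisson–Jensen inequality to $\xi_1^*G\xi_2$, for arbitrary unit vectors $\xi_1,\xi_2$. Together with (12), this gives
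$$
\ln\|G(\lambda)\|\le\int P\,a\,\ln\varepsilon'=\theta\ln\varepsilon' .
$$
Again by (12), ${\rm Re}\,f(\lambda)=h^*$. Therefore $\|X^{h^*}(\lambda)\|\le(\varepsilon')^\theta$. The vector $h^*$ does not depend on $\lambda$, so letting $\varepsilon'\downarrow\varepsilon$ completes the proof. ∎

**Part (i).** Put $\varepsilon=\sqrt{3N}/R$. We claim that $\gamma(X(\zeta))\le\varepsilon$ on the unit circle.

Suppose that this fails at a nonreal point $\zeta$. Lemma 3 gives $w\ne0$ with $\|w_i\|\le R\|(X(\zeta)w)_i\|$ for all $i$. Hence there are matrices $\Delta_i=a_ib_i^{\sf T}$ with $\|a_i\|\|b_i\|\le R$ and ${\rm dg}(\Delta_i)X(\zeta)w=w$.

The real-rational functions $\pm1$ and $\pm(\lambda-c)/(1-c\lambda)$, for $-1<c<1$, are bounded by one on the closed unit disc. Together they take every unimodular value at $\zeta$. Replace each entry of $a_i$ and $b_i$ by its modulus times one of these functions with the correct phase at $\zeta$.

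In the variable $s$, this gives a time-invariant incident $Q$ with poles in $\Omega$ and $\|Q\|_\Omega\le R$. The matrix $I-MQ$ is singular at a boundary point of $\Omega$, which contradicts Definition 2. The claim therefore holds at nonreal points, and it extends to $\zeta=\pm1$ by Lemma 2.

Lemma 4 now gives $\gamma(M)\le L^{1-\theta}\varepsilon^\theta$. Then (7) follows from (3) and Theorem 1 with $t=0$.

**Part (ii).** Let $g(\lambda)=1-\frac4\pi\arctan\lambda$. In the open unit disc,
$$
{\rm Re}\,g>0,\qquad g(\lambda)+g(-\lambda)=2,\qquad g(\nu)=\theta .
$$
Choose $\tau\in(0,1)$ such that $\theta'':=g(\tau^2\nu)<\theta'$. For $R>1$, let $f(\lambda)=R^{-g(\tau\lambda)}$. This function is analytic near the closed unit disc and has real Taylor coefficients. On that disc,
$$
|f|\le1,\qquad f(\lambda)f(-\lambda)=R^{-2},\qquad f(\tau\nu)=R^{-\theta''}.
$$

Let $f_n$ be its Taylor polynomial of degree $n$. Define
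$$
M_{12}=\frac{\lambda+\nu}2\,f_n(\lambda),\qquad M_{21}=\frac{\lambda+\nu}2\,f_n(-\lambda),
$$
and let all other entries of $M$ be zero. As a function of $s$, the matrix $M$ is strictly proper and has all its poles at $-\sigma\in\Omega$.

On the closed unit disc, $f_n\to f$ uniformly and $|\lambda+\nu|/2\le(1+\nu)/2<1$. For large $n$, we therefore have
$$
\|M\|_\Omega\le1,\qquad \|M_{12}M_{21}\|_\Omega<R^{-2},\qquad f_n(\tau\nu)\ge\tfrac12R^{-\theta''}.
$$
Since $\det(I-MQ)=1-M_{12}M_{21}Q_1Q_2$, the network tolerates size $R$ in $\Omega$.

The points $\lambda=\pm\tau\nu$ correspond to points of the right half-plane. Evaluating $M_{12}$ at $\tau\nu$ and $M_{21}$ at $-\tau\nu$ gives
$$
\min(\|M_{12}\|,\|M_{21}\|)\ge\frac{(1-\tau)\nu}{4}\,R^{-\theta''}.
$$
For large $R$, the right-hand side exceeds $cR^{-\theta'}$. The assertion follows from (6). ∎

## References

[1] T. Sadamoto, H. Sandberg, B. Besselink, T. Ishizaki, J. Imura, and K. H. Johansson, "Weak resilience of networked control systems," arXiv:1510.08294, 2015.

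[2] T. Sadamoto, T. Ishizaki, and J. Imura, "Hierarchical distributed control for networked linear systems," in *Proc. IEEE Conf. Decision and Control*, 2014.

[3] T. Ishizaki, T. Sadamoto, J. Imura, H. Sandberg, and K. H. Johansson, "Retrofit control: Localization of controller design and implementation," arXiv:1611.04531, 2016.

[4] T. Ishizaki, H. Sasahara, M. Inoue, T. Kawaguchi, and J. Imura, "Modularity-in-design of dynamical network systems: Retrofit control approach," arXiv:1902.01625, 2019.

[5] A. Packard and J. Doyle, "The complex structured singular value," *Automatica*, vol. 29, 1993.

[6] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Systems, Estimation, and Control*, vol. 3, 1993.

[7] J. S. Shamma, "Robust stability with time-varying structured uncertainty," *IEEE Trans. Automatic Control*, vol. 39, 1994.

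[8] G. E. Dullerud and F. Paganini, *A Course in Robust Control Theory: A Convex Approach*. Springer, 2000, Chs. 8–9.

[9] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, vol. 34, 1970.

[10] P. Oswald and W. Zhou, "Random reordering in SOR-type methods," arXiv:1510.04727, 2015.

[11] W. Arveson, "Interpolation problems in nest algebras," *J. Functional Analysis*, vol. 20, 1975.

[12] R. Bhatia and K. R. Parthasarathy, "Positive definite functions and operator inequalities," *Bull. London Math. Soc.*, vol. 32, 2000.

[13] E. M. Stein, "Interpolation of linear operators," *Trans. Amer. Math. Soc.*, vol. 83, 1956.

[14] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[15] T.-T. Tay, I. Mareels, and J. B. Moore, *High Performance Control*. Birkhäuser, 1998.

[16] S. Treil, "The gap between complex structured singular value $\mu$ and its upper bound is infinite," preprint.

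[17] S. He, Z.-Q. Luo, J. Nie, and S. Zhang, "Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization," *SIAM J. Optimization*, vol. 19, 2008.
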